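\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\argmin}{\mathop{\rm arg\min}}

\begin{document}

\title{Sparse Group Lasso: A Short Proof of the Optimal Sample Complexity and Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cai, Zhang, and Zhou on exact and stable recovery of double sparse vectors by $\ell_1+\ell_{1,2}$ minimization. The main step rounds a vector to integers. It reduces the problem to an explicit finite set of lattice points, where a scalar Bernstein inequality and a union bound finish the argument. No dual certificate, covering argument, or empirical process theory is needed. In the noisy case, the same step gives the error bound for the sparse group Lasso. Both results are obtained without the incoherence condition and the extra logarithmic term of the original statements.
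\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In \emph{double sparse regression}, one observes $X\in\bbR^{n\times p}$ and
\begin{equation}\label{eq:model}
y = X\beta^* + \varepsilon .
\end{equation}
The $p$ coordinates are partitioned into $d$ known groups, the largest of size $b$. The vector $\beta^*$ has at most $s$ nonzero entries, lying in at most $s_g$ groups, or is close to such a vector. The sparse group Lasso \cite{simon2013} estimates $\beta^*$ by
\begin{equation}\label{eq:sgl}
\hat\beta \in \argmin_\beta\ \|y-X\beta\|_2^2 + \lambda\|\beta\|_1 + \lambda_g\|\beta\|_{1,2},
\end{equation}
where $\|\beta\|_{1,2}$ is the sum of the Euclidean norms of the groups. Its counterpart for $\varepsilon=0$ is the $\ell_1+\ell_{1,2}$ minimization
\begin{equation}\label{eq:bp}
\hat\beta \in \argmin_\beta\ \lambda\|\beta\|_1 + \lambda_g\|\beta\|_{1,2} \quad\text{subject to}\quad X\beta = y .
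\end{equation}

\subsection{Recovery under Simultaneous Structures}

For many models with two structures, a sum of two norms needs essentially as many samples as the better of the two alone \cite{oymak2015}. Cai, Zhang, and Zhou \cite{czz} showed that double sparsity behaves differently. Their main result \cite[Theorem 1]{czz} concerns sub-Gaussian designs with covariance $\Sigma$ and the choice $\lambda_g=\sqrt{s/s_g}\,\lambda$. It states that \eqref{eq:bp} recovers a given double sparse vector with support $T$, with probability at least $1-Ce^{-cn/s}$, provided that
\begin{equation}\label{eq:czz}
n \geq C\left(s_g\log(d/s_g)+s\log(es_gb)\right) \quad\text{and}\quad \max_{i\notin T}\|\Sigma_{i,T}\Sigma_{T,T}^{-1}\|_2\leq c/\sqrt s .
\end{equation}
It also bounds the error for a general $\beta^*$, and \cite[Theorem 4]{czz} extends this bound to \eqref{eq:sgl}. The proof builds an approximate dual certificate by a golfing scheme over about $\log(es)$ batches of rows. It also uses tail bounds for soft-thresholded vectors, a restricted isometry property, and a two-level decomposition of the error into sorted blocks.

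This paper proves both theorems from one deterministic inequality, Lemma \ref{lm:rounding}, whose proof takes a few lines. The lemma bounds any linear form by its values on a small set of integer vectors. Applied twice, it controls the design. Applied once, it controls the noise. The only probabilistic tool is a scalar Bernstein inequality, which we also prove.

\subsection{Comparison and Related Literature}

The closest work is that of Li, Zhang, and Yin \cite{lzy}. Following the approach of \cite{blt}, they analyzed \eqref{eq:sgl} for exactly sparse $\beta^*$ under a restricted eigenvalue condition, which they verified for random designs. They already removed the second (incoherence) condition in \eqref{eq:czz} and replaced $\log(es_gb)$ by $\log(es_gb/s)$, so we claim no priority for these two improvements. Their bound on the noise uses three orderings of the coordinates, two families of supports, a sorted-norm envelope, and Gaussian concentration. The design requires separate arguments, one of which passes to sparse vectors by Maurey's empirical method. In the setting of \cite{czz}, Lemma \ref{lm:rounding} and a union bound replace all of these steps.

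One could also appeal to a general theorem, such as the matrix deviation inequality \cite{lmpv} or the small-ball method (see \cite{tropp}). The former rests on generic chaining, and the latter on symmetrization and contraction. Either way, one must still bound the mean width of a set defined by the penalty; widths of this kind were studied in \cite{rao}. Lemma \ref{lm:rounding} gives such a width bound at once, but it also makes the general theorems unnecessary.

Several of our ingredients are known. Deducing recovery from a comparison of two norms on the kernel of $X$ is the argument of Kashin and Temlyakov \cite{kt}, and our Lemma \ref{lm:penalty} is a standard inequality of the type used in \cite{blt} and \cite[Lemma 3]{lzy}. For ordinary sparsity, bounds on sparse vectors were extended to their convex hull in \cite{mpt,lw,rz}. Testing a bilinear form on lattice points is a device of Kahn and Szemer\'edi \cite{fks} (see also \cite{fo}), and we count these points as in Maurey's method (see \cite[Lemma 4.4]{as}). Thresholding the entries before examining the groups appears in \cite[Lemma 8]{czz}. It is combined with an argument by contradiction in the analysis of iterative hard thresholding in \cite[Section 2.2]{zlly}. Our contribution is Lemma \ref{lm:rounding}, in which a single rounding both thresholds and discretizes, and the short proof that results.

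\subsection{Organization of the Paper}

Section \ref{sec:noiseless} states the recovery theorem and the three lemmas behind it. Section \ref{sec:noisy} treats noisy observations, and Section \ref{sec:disc} records two by-products. Complete proofs are in Section \ref{sec:proofs}, with the Bernstein inequality in Appendix \ref{sec:technical}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{$\ell_1+\ell_{1,2}$ Minimization without Noise}\label{sec:noiseless}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Notation and Preliminaries}

We write $(1),\ldots,(d)$ for the groups and $(G)=\cup_{j\in G}(j)$ for $G\subseteq\{1,\ldots,d\}$. For $h\in\bbR^p$ and a set $S$ of coordinates, $h_S\in\bbR^p$ agrees with $h$ on $S$ and is zero elsewhere. Thus $\|h\|_{1,2}=\sum_j\|h_{(j)}\|_2$. The numbers of nonzero entries and nonzero groups of $h$ are $\|h\|_0$ and $\|h\|_{0,2}$. The standard basis vectors are $e_i$, the $k$th row of $X$ is $X_k^\top$, and $\wedge$ denotes the minimum.

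\begin{Definition}[Double sparsity]
Fix integers $1\leq s_g\leq d$ and $s_g\leq s\leq s_gb$. A vector $\beta$ is $(s,s_g)$-sparse if $\|\beta\|_0\leq s$ and $\|\beta\|_{0,2}\leq s_g$.
\end{Definition}

Set
\begin{equation*}
L = s_g\log(d/s_g)+s\log(es_gb/s),
\end{equation*}
and note that $L\geq s\geq s_g$. We use the two norms
\begin{equation*}
P(h)=\frac{\|h\|_1}{\sqrt s}+\frac{\|h\|_{1,2}}{\sqrt{s_g}},\qquad Q(h)=P(h)+\|h\|_2 .
\end{equation*}
When $\lambda_g=\sqrt{s/s_g}\,\lambda$, the penalty in \eqref{eq:sgl} and \eqref{eq:bp} equals $\lambda\sqrt s\,P(\beta)$. The approximation error of $\beta$ is
\begin{equation}\label{eq:rho}
\rho(\beta)=\min\left\{P(\beta_{S^c}) : \beta_S \text{ is $(s,s_g)$-sparse}\right\}.
\end{equation}

\subsection{Sample Complexity of Exact and Stable Recovery}

Our assumption on the design is that of \cite{czz}.

\begin{Assumption}[Sub-Gaussian design]\label{as:design}
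The vectors $X_1,\ldots,X_n$ are i.i.d.\ with mean zero and covariance $\Sigma$. The eigenvalues of $\Sigma$ lie in $[c_{\min},C_{\max}]$, where $c_{\min}>0$. For some $\kappa>0$ and all $\alpha\in\bbR^p$,
$$\bbE\exp(\alpha^\top\Sigma^{-1/2}X_k)\leq\exp(\kappa^2\|\alpha\|_2^2/2).$$
\end{Assumption}
The positive constants $C,c$ below depend only on $\kappa$, $c_{\min}$, and $C_{\max}$.

\begin{Theorem}[Exact and stable recovery]\label{th:noiseless}
Suppose Assumption \ref{as:design} holds, $n\geq CL$, and $\lambda_g=\sqrt{s/s_g}\,\lambda>0$. With probability at least $1-e^{-cn}$, the following holds for all $\beta^*\in\bbR^p$ simultaneously: every solution $\hat\beta$ of \eqref{eq:bp} with $y=X\beta^*$ satisfies
\begin{equation}\label{eq:main}
\|\hat\beta-\beta^*\|_2\leq\frac25\,\rho(\beta^*).
\end{equation}
In particular, if $\beta^*$ is $(s,s_g)$-sparse, then it is the unique solution.
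\end{Theorem}

\begin{Remark}[Comparison and optimality]\rm
Theorem \ref{th:noiseless} contains both parts of \cite[Theorem 1]{czz}. The sample size in \eqref{eq:czz} is at least $CL$, and $e^{-cn}\leq e^{-cn/s}$. The error bound in \cite{czz} is a constant times the minimum in \eqref{eq:rho} restricted to incoherent sets $S$, and this restricted minimum is at least $\rho(\beta^*)$.

The order $L$ cannot be improved. For groups of equal size with $b,d\geq3$ and $s_g$ above a constant, \cite[Theorem 3]{czz} shows that no matrix and decoder achieve \eqref{eq:main} for all $\beta^*$ unless $n\geq cL$.
\end{Remark}

\subsection{Proof Outline}

The proof is built on the finite set
\begin{equation*}
\cV=\left\{v\in\bbZ^p:\ \|v\|_2\leq2\sqrt s,\ \ \|v\|_{0,2}\leq s_g\right\}.
\end{equation*}
Element-wise sparsity need not be imposed, since a short integer vector is automatically sparse.

\begin{Lemma}[Rounding]\label{lm:rounding}
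We have $|\cV|\leq e^{7L}$, and for all $z,h\in\bbR^p$,
\begin{equation}\label{eq:rounding}
z^\top h\leq\frac{Q(h)}{\sqrt s}\,\max_{v\in\cV}z^\top v .
\end{equation}
\end{Lemma}

Applying \eqref{eq:rounding} to each argument of the bilinear form $\Sigma-X^\top X/n$ leaves only $|\cV|^2$ scalar averages to control. This gives the next lemma.

\begin{Lemma}[Lower bound for the design]\label{lm:design}
If Assumption \ref{as:design} holds and $n\geq CL$, then with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:design}
\|h\|_2\leq\frac{\|Xh\|_2}{\sqrt{c_{\min}n}}+\frac{Q(h)}{10}\qquad\text{for all } h\in\bbR^p .
\end{equation}
\end{Lemma}

The last lemma follows from the triangle inequality.

\begin{Lemma}[Growth of the penalty]\label{lm:penalty}
For all $\beta,h\in\bbR^p$,
\begin{equation}\label{eq:penalty}
Q(h)\leq P(\beta+h)-P(\beta)+5\|h\|_2+2\rho(\beta).
\end{equation}
\end{Lemma}

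For $h=\hat\beta-\beta^*$ in the noiseless case, \eqref{eq:design} shows that the term $5\|h\|_2$ in \eqref{eq:penalty} is at most half of the left side. Theorem \ref{th:noiseless} follows by absorbing it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sparse Group Lasso with Noise}\label{sec:noisy}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

One more application of Lemma \ref{lm:rounding}, with $z=X^\top\varepsilon$, covers noisy observations.

\begin{Theorem}[Estimation error]\label{th:noisy}
Let $\beta^*\in\bbR^p$ be arbitrary in \eqref{eq:model}. Suppose Assumption \ref{as:design} holds, $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, $\sigma>0$, and
$$n\geq CL,\qquad \lambda\geq C\sigma\sqrt{nL/s},\qquad \lambda_g=\sqrt{s/s_g}\,\lambda .$$
With probability at least $1-2\exp\left(-c\left(n\wedge\frac{s\lambda^2}{n\sigma^2}\right)\right)$, every solution $\hat\beta$ of \eqref{eq:sgl} satisfies
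\begin{equation}\label{eq:noisy}
\|\hat\beta-\beta^*\|_2\leq Q(\hat\beta-\beta^*)\leq\frac{25\lambda\sqrt s}{c_{\min}n}+8\rho(\beta^*).
\end{equation}
\end{Theorem}

\begin{Remark}[Choice of $\lambda$]\rm
Let $L'=s_g\log(d/s_g)+s\log(es_gb)\geq L$. Theorem 4 of \cite{czz} takes $n\geq CL'$ and $\lambda=C\sigma\sqrt{n(L'+s_g)/s}$. With these values, \eqref{eq:noisy} is of order $\sigma\sqrt{L'/n}+\rho(\beta^*)$, which gives the bound stated there. The failure probability is at most $2e^{-C'L'}$, where $C'$ can be made as large as desired by increasing $C$; in \cite{czz} it is $Ce^{-CL'/s}$.

The smaller choice $\lambda=C\sigma\sqrt{nL/s}$ gives squared error of order $\sigma^2L/n$ for $(s,s_g)$-sparse $\beta^*$. This is the rate found in \cite{lzy} and the order of the minimax lower bound in \cite[Theorem 5]{czz}.
\end{Remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussions}\label{sec:disc}
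%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Lemma \ref{lm:rounding} explains why adding the two norms succeeds here. Each $v\in\cV$ has $\|v\|_1\leq\|v\|_2^2\leq4s$ and $\|v\|_{1,2}\leq2\sqrt{ss_g}$, so $Q(v)\leq8\sqrt s$. Together with \eqref{eq:rounding} and the separating hyperplane theorem, this gives
$$\{h:Q(h)\leq\sqrt s\}\ \subseteq\ {\rm conv}(\cV)\ \subseteq\ \{h:Q(h)\leq8\sqrt s\}.$$
Up to an absolute constant, the ball of $Q$ is therefore a polytope with at most $e^{7L}$ vertices, all of them double sparse.

The proof also yields a deterministic criterion. Suppose that
$$\left|\|X\gamma\|_2^2/n-\|\gamma\|_2^2\right|\leq\|\gamma\|_2^2/400\qquad\text{whenever } \|\gamma\|_0\leq8s,\ \|\gamma\|_{0,2}\leq2s_g .$$
Polarization with $\gamma=u\pm v$ gives \eqref{eq:pairs} below with $\Sigma=I$ and $c_{\min}=1$. Theorem \ref{th:noiseless} uses randomness only to obtain \eqref{eq:pairs}. Hence this restricted isometry property alone implies \eqref{eq:main}.

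%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}\label{sec:proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proof of Lemma \ref{lm:rounding}}

We may assume $z\neq0$. Since $\pm e_i\in\cV$ for every $i$, the maximum in \eqref{eq:rounding} is positive, and we rescale $z$ so that
$$\max_{v\in\cV}z^\top v=s.$$
Round each entry of $z$ toward zero to get $w\in\bbZ^p$. Let $G$ index the $s_g$ groups with the largest norms $\|w_{(j)}\|_2$.

We claim that $\|w_{(G)}\|_2\leq\sqrt s$. If not, walk from $w_{(G)}$ to $0$, at each step moving one nonzero entry one unit toward zero. Let $v$ be the last point of the walk with $\|v\|_2>\sqrt s$. Then $\|v\|_2\leq\sqrt s+1\leq2\sqrt s$, so $v\in\cV$. But each $v_i$ lies between $0$ and $z_i$, so $z^\top v\geq\|v\|_2^2>s$, a contradiction.

By the claim and the choice of $G$, we have $\|w_{(j)}\|_2\leq\sqrt{s/s_g}$ for $j\notin G$. Also $\|z-w\|_\infty\leq1$. Therefore
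\begin{equation*}
\begin{split}
z^\top h&=(z-w)^\top h+\sum_{j\notin G}w_{(j)}^\top h_{(j)}+w_{(G)}^\top h\\
&\leq\|h\|_1+\sqrt{s/s_g}\,\|h\|_{1,2}+\sqrt s\,\|h\|_2=\sqrt s\,Q(h),
\end{split}
\end{equation*}
which is \eqref{eq:rounding}.

It remains to count. Each $v\in\cV$ is supported in $(H)$ for some set $H$ of $s_g$ groups, and $\|v\|_1\leq\|v\|_2^2\leq4s$. So $v$ is the sum of a multiset of $4s$ vectors from $\{0\}\cup\{\pm e_i:i\in(H)\}$, a set of size at most $2s_gb+1$. Using $\binom mk\leq(em/k)^k$, $s\leq s_gb$, and $s_g\leq s\leq L$, we get
\begin{equation*}
|\cV|\leq\binom{d}{s_g}\binom{2s_gb+4s}{4s}\leq\left(\frac{ed}{s_g}\right)^{s_g}\left(\frac{3es_gb}{2s}\right)^{4s}\leq e^{4L+s_g+2s}\leq e^{7L}.\quad\square
\end{equation*}

\subsection{Proof of Lemma \ref{lm:design}}

Put $A=\Sigma-X^\top X/n$, $K=\kappa\sqrt{C_{\max}}$, and $t=1\wedge\frac{c_{\min}}{1600K^2}$. For $v\in\cV$, Assumption \ref{as:design} shows that $X_k^\top v$ is $2K\sqrt s$-sub-Gaussian in the sense of Appendix \ref{sec:technical}. For $u,v\in\cV$, Bernstein's inequality (Lemma \ref{lm:bernstein}) with $U_k=-X_k^\top u$ and $V_k=X_k^\top v$ gives
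$$\bbP\left(u^\top Av>16K^2st\right)\leq e^{-nt^2/2}.$$
Let $n\geq56L/t^2$. By the union bound, with probability at least $1-e^{14L-nt^2/2}\geq1-e^{-nt^2/4}$,
\begin{equation}\label{eq:pairs}
\max_{u,v\in\cV}u^\top Av\leq\frac{c_{\min}s}{100}.
\end{equation}
On this event, apply \eqref{eq:rounding} first with $z=Ah$ and then with $z=Av$. Since $A$ is symmetric,
$$h^\top Ah\leq\frac{Q(h)}{\sqrt s}\max_{v\in\cV}\,(Av)^\top h\leq\frac{Q(h)^2}{s}\max_{u,v\in\cV}u^\top Av\leq\frac{c_{\min}}{100}\,Q(h)^2$$
for every $h$. Hence
$$c_{\min}\|h\|_2^2\leq h^\top\Sigma h\leq\frac{\|Xh\|_2^2}{n}+\frac{c_{\min}}{100}\,Q(h)^2 .$$
Dividing by $c_{\min}$ and taking square roots gives \eqref{eq:design}. \quad$\square$

\subsection{Proof of Lemma \ref{lm:penalty}}

Let $S$ attain the minimum in \eqref{eq:rho}. Let $T$ and $G$ index the nonzero entries and nonzero groups of $\beta_S$. Then $|T|\leq s$, $|G|\leq s_g$, $T\subseteq(G)$, and $\beta$ agrees with $\beta_{S^c}$ outside $T$. In any norm, the triangle inequality gives
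$$\|x+x'\|-\|x\|\geq\|x'\|-2\left(\|x'\|\wedge\|x\|\right).$$
Apply this to each pair $(x,x')=(\beta_i,h_i)$, and then to each pair $(\beta_{(j)},h_{(j)})$. Bound the minimum by $\|x'\|$ when $i\in T$ or $j\in G$, respectively, and by $\|x\|$ otherwise. Summing and using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\|\beta+h\|_1-\|\beta\|_1&\geq\|h\|_1-2\sqrt s\,\|h\|_2-2\|\beta_{S^c}\|_1,\\
\|\beta+h\|_{1,2}-\|\beta\|_{1,2}&\geq\|h\|_{1,2}-2\sqrt{s_g}\,\|h\|_2-2\|\beta_{S^c}\|_{1,2}.
\end{align*}
Divide these by $\sqrt s$ and $\sqrt{s_g}$ and add. The result is $P(\beta+h)-P(\beta)\geq P(h)-4\|h\|_2-2\rho(\beta)$, which is \eqref{eq:penalty}. \quad$\square$

\subsection{Proof of Theorem \ref{th:noiseless}}

Work on the event \eqref{eq:design}, which does not depend on $\beta^*$, and let $h=\hat\beta-\beta^*$. Since $Xh=0$, we have $\|h\|_2\leq Q(h)/10$. Since $P(\hat\beta)\leq P(\beta^*)$, Lemma \ref{lm:penalty} gives $Q(h)\leq Q(h)/2+2\rho(\beta^*)$. Thus $Q(h)\leq4\rho(\beta^*)$ and $\|h\|_2\leq\frac25\rho(\beta^*)$. If $\beta^*$ is $(s,s_g)$-sparse, then $\rho(\beta^*)=0$ and $h=0$. \quad$\square$

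\subsection{Proof of Theorem \ref{th:noisy}}

Let $h=\hat\beta-\beta^*$, $K=\kappa\sqrt{C_{\max}}$, and $t=1\wedge\frac{\lambda\sqrt s}{64K\sigma n}$. For $C$ large enough, the hypotheses give $nt^2\geq28L$. For $v\in\cV$, apply Lemma \ref{lm:bernstein} with $U_k=\varepsilon_k$ and $V_k=X_k^\top v$, noting that $\bbE U_kV_k=0$. By the union bound, with probability at least $1-e^{7L-nt^2/2}\geq1-e^{-nt^2/4}$,
$$\max_{v\in\cV}\varepsilon^\top Xv\leq8K\sigma\sqrt s\,nt\leq\lambda s/8 .$$
This event and \eqref{eq:design} hold together with the stated probability, and we work on both. Comparing the objective in \eqref{eq:sgl} at $\hat\beta$ and $\beta^*$, and using \eqref{eq:rounding} with $z=X^\top\varepsilon$, we get
$$P(\hat\beta)-P(\beta^*)\leq\frac{2\varepsilon^\top Xh-\|Xh\|_2^2}{\lambda\sqrt s}\leq\frac{Q(h)}4-\frac{\|Xh\|_2^2}{\lambda\sqrt s}.$$
Substituting this and \eqref{eq:design} into \eqref{eq:penalty} yields
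$$\frac{Q(h)}4\leq2\rho(\beta^*)+\frac{5\|Xh\|_2}{\sqrt{c_{\min}n}}-\frac{\|Xh\|_2^2}{\lambda\sqrt s}\leq2\rho(\beta^*)+\frac{25\lambda\sqrt s}{4c_{\min}n},$$
where the last step maximizes a quadratic in $\|Xh\|_2$. This proves \eqref{eq:noisy}. \quad$\square$

\appendix

\section{Technical Lemma}\label{sec:technical}

A random variable $U$ is \emph{$a$-sub-Gaussian} if $\bbE e^{\theta U}\leq e^{a^2\theta^2/2}$ for all $\theta\in\bbR$. The following form of Bernstein's inequality is standard.

\begin{Lemma}[Bernstein's inequality for products]\label{lm:bernstein}
Let $(U_k,V_k)$, $1\leq k\leq n$, be independent copies of a pair $(U,V)$, where $U$ is $a_1$-sub-Gaussian and $V$ is $a_2$-sub-Gaussian. The variables $U$ and $V$ may be dependent. For $0<t\leq1$,
$$\bbP\left(\frac1n\sum_{k=1}^nU_kV_k-\bbE UV>4a_1a_2t\right)\leq e^{-nt^2/2}.$$
\end{Lemma}

{\bf\noindent Proof of Lemma \ref{lm:bernstein}.}
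Rescale so that $a_1=a_2=1$. With an independent $g\sim N(0,1)$,
$$\bbE e^{U^2/4}=\bbE e^{gU/\sqrt2}\leq\bbE e^{g^2/4}=\sqrt2,$$
and the same holds for $V$. Put $W=UV/4$. Since $|W|\leq(U^2+V^2)/8$, the Cauchy--Schwarz inequality gives $\bbE e^{|W|}\leq\sqrt2$. Expanding the exponential and using $t\leq1$,
$$\bbE e^{tW}\leq1+t\,\bbE W+t^2\left(\bbE e^{|W|}-1\right)\leq\exp\left(t\,\bbE W+t^2/2\right).$$
With $W_k=U_kV_k/4$, Markov's inequality now gives $\bbP\left(\sum_k(W_k-\bbE W)>nt\right)\leq e^{-nt^2+nt^2/2}$. \quad$\square$

\end{document}
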